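\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_T}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\def\EE{\mathbb{E}} \def\R{\mathbb{R}} \def\sg{\bar\sigma}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\be{\mathbf{e}} \def\bb{\mathbf{b}}
\def\bd{\mathbf{d}} \def\bm{\mathbf{m}} \def\bpi{\boldsymbol{\pi}}
\def\bze{\boldsymbol{\zeta}} \def\bup{\boldsymbol{\upsilon}}
\def\A{\mathbf{A}} \def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\W{\mathbf{W}}
\def\I{\mathbf{I}} \def\bP{\mathbf{P}} \def\G{\mathbf{G}} \def\Y{\mathbf{Y}}
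\def\xc{\check{\mathbf{x}}} \def\xh{\hat{\mathbf{x}}} \def\xb{\bar{\mathbf{x}}}
\def\cP{\mathcal{D}} \def\cE{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Ill-Conditioned Surrogates in Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive convex approximation (SCA) lets each of $n$ agents choose a strongly convex surrogate of its non-convex objective. For surrogates with condition number $\kappa$, Sharma, Idrees, Arora and Rajawat bound the samples per agent that their method D-SCAMPL needs to reach squared KKT residual $\epsilon$. The leading term is of order $\nu\kappa^3/(n\epsilon^{3/2})$, where $\nu$ is the inverse mixing gap. We show that the correct exponent of $\kappa$ is $3/2$. Our main result is an $\Omega(\kappa^{3/2}/(n\epsilon^{3/2}))$ lower bound for every randomized method that runs in the coordinates of a quadratic surrogate, is not given the change of coordinates, and evaluates each sample gradient at up to two points. It holds under bounded variance and mean-square smoothness, for small $\epsilon$ and polynomially large dimension. It covers arbitrary step sizes, batches, gradient estimators and communication, and it applies even if the method learns the Euclidean inner products of all the vectors it has seen. We also show that a retuned D-SCAMPL attains this exponent on constrained problems, with sufficiently strongly convex surrogates that may differ across agents and iterations. When the mixing matrix is positive semidefinite, its leading term matches the lower bound up to an absolute constant.
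\end{abstract}

\section{Introduction}
Suppose that $n$ agents, linked by an undirected graph, wish to solve
\begin{align}\label{Prob}
\min_{\x\in\R^d}~& f(\x)+h(\x),\qquad f:=\tfrac1n\textstyle\sum_{i=1}^n f_i, \tag{$\mathcal P$}\\
\text{s.t. }~& g_k(\x)\le 0,\qquad 1\le k\le m.\nonumber
\end{align}
The function $f_i(\x)=\EE f_i(\x,\xi)$ is smooth and need not be convex. Agent $i$ sees it through a stochastic first-order (SFO) oracle. The regularizer $h$ is convex and finite, and the constraints $g_k$ are convex and smooth.

For Euclidean methods, the cost of this problem is well understood. Under mean-square smoothness, variance reduction brings the squared gradient norm down to $\epsilon$ with $O(\epsilon^{-3/2})$ samples \cite{spider,storm}, and Arjevani et al.\ \cite{arjevani} proved that this is optimal. The rate extends to networks \cite{xin} and to regularizers \cite{deepstorm}. Network lower bounds with unequal variances appear in \cite{chen}.

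SCA methods \cite{dmssca,source} replace the Euclidean proximal term by a surrogate adapted to the problem. The D-SCAMPL algorithm of Sharma et al.\ \cite{source} admits $\mu$-strongly convex, $L_s$-smooth surrogates, and its guarantee grows as the cube of $\kappa:=L_s/\mu$. Spectral bounds on the metric also enter the upper bounds for stochastic quasi-Newton and preconditioned methods \cite{wang,zhang,sadiev,fort}. The lower bounds in \cite{arjevani,chen} cannot say how much of this loss is real, since they let the algorithm work in the same norm as the assumptions.

\begin{table}[t]
\centering\footnotesize
\caption{Factor multiplying $\sg/(n\epsilon^{3/2})$ in the SFO complexity per agent. Smoothness and initial gap are suppressed. Here $1\le\chi\le2\nu$, and $\chi=1$ if $\W\succeq0$.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
\textbf{Methods}&\textbf{Bound}&\textbf{Reference}\\\hline
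all&$\Omega(1)$&\cite{arjevani}\\\hline
D-SCAMPL&$O(\nu\kappa^3)$&\cite[Thm.~2]{source}\\\hline
all preconditioned (Def.~\ref{def})&$\Omega(\kappa^{3/2})$&Theorem~\ref{thm:lb}\\\hline
D-SCAMPL&$O(\chi\kappa^{3/2})$&Theorem~\ref{thm:ub}\\\hline
\end{tabular}
\end{table}

We determine the loss; see Table~\ref{tab}. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that a factor $\kappa^{3/2}$ is unavoidable for preconditioned methods, in high dimension and at high accuracy. Equivalently, this is the price of knowing the relevant Euclidean norm only up to a factor $\sqrt\kappa$. It exceeds the factor $\kappa$ by which a preconditioner can shorten a step. To our knowledge, no earlier lower bound for this setting grows with $\kappa$.
\item We give the new hard instance that this requires. Its gradient has a large component in a hidden subspace along which the surrogate is stiff. The dominant noise is orthogonal to that subspace and constant along it, yet it conceals the gradient.
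\item We reanalyze D-SCAMPL on \eqref{Prob}, changing only its parameters. The factor $\kappa^3$ becomes $\kappa^{3/2}$, and $\nu$ leaves the leading term when $\W\succeq0$.
\end{itemize}
The lower bound borrows the link function of Carmon et al.\ \cite{carmon}, the idea of confining the noise to the front of a chain \cite{arjevani}, and the rotation argument of Woodworth and Srebro \cite{woodworth}. For one fixed quadratic surrogate and no constraints, an upper bound with exponent $3/2$ already follows from \cite{spider} by a change of variables. The content of Theorem~\ref{thm:ub} is that general surrogates and linearized constraints cost no more.

\subsection{Notations and Organization}
Vectors and matrices are bold, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\partial_\be$ is the derivative along $\be$. The letters $c,C$ denote positive absolute constants, and $\poly(\cdot)$ denotes a quantity bounded by a fixed polynomial. All three may change between occurrences. A map into a normed space is \emph{$\Lambda$-regular} if it is bounded by $\Lambda$ and $\Lambda$-Lipschitz. For random maps we use the norm $(\EE\norm{\cdot}^2)^{1/2}$.

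Section~\ref{sec:ex} gives an example and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lb} and~\ref{sec:ub} contain the lower and upper bounds. Section~\ref{sec:con} concludes.

\section{Motivating Example}\label{sec:ex}
Take a quadratic surrogate on $\R^2$ with Hessian $\K=\mu\,\mathrm{diag}(\kappa,1)$. Suppose that the gradient and its estimate are
\[
\nabla f=\sqrt\epsilon\,(1,\kappa^{-1/2}),\qquad \y=\sqrt\epsilon\,(1,-\kappa^{-1/2}).
\]
The squared error is only $4\epsilon/\kappa$. Nevertheless $\ip{\nabla f}{\K^{-1}\y}=0$, so the SCA step makes no first-order progress. This suggests that gradients must be tracked to squared accuracy $\epsilon/\kappa$, at a cost of $(\kappa/\epsilon)^{3/2}$ samples.

The example proves no lower bound, because a method might find the stiff direction and compensate for it. Rescaling the instance of \cite{arjevani} does not help either. Its noise is parallel to the hidden part of the gradient, so a change of norm magnifies both equally. We need noise that hides the gradient without being magnified.

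\section{Algorithms and Oracle Model}\label{sec:model}
\subsection{The D-SCAMPL Updates}
For a penalty parameter $\gamma\ge0$, let $r:=h+\gamma\max_k[g_k]_+$ and $F:=f+r$. Write $r(\cdot\,;\x)$ for $r$ with each $g_k$ replaced by its linearization at $\x$. Let $D_i^t$ be the surrogate of agent $i$ at time $t$ minus its own linearization at $\x_i^t$, so that $\nabla D_i^t(\x_i^t)=0$. The updates of \cite[Alg.~2]{source} are then
\begin{align}
\xc_i^t&=\arg\min_\x~\ip{\y_i^t}{\x}+D_i^t(\x)+r(\x;\x_i^t),\label{up1}\\
\x_i^{t+1}&=\textstyle\sum_jW_{ij}\big(\x_j^t+\alpha(\xc_j^t-\x_j^t)\big),\label{up2}\\
\z_i^{t+1}&=\nabla f_i(\x_i^{t+1},\xi_i^{t+1})\nonumber\\
&\qquad+(1-\beta)\big(\z_i^t-\nabla f_i(\x_i^t,\xi_i^{t+1})\big),\label{up3}\\
\y_i^{t+1}&=\textstyle\sum_jW_{ij}\big(\y_j^t+\z_j^{t+1}-\z_j^t\big).\label{up4}
\end{align}
All agents start at $\x_i^1=0$, and $\y_i^1=\z_i^1$ is an average of $b_0$ stochastic gradients. The output is $\{\x_i^t\}$ for a uniformly random $t\le T$.

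\subsection{Preconditioned Methods}
Suppose that $h=0$ and that there are no constraints, so $F=f$. For a symmetric matrix $\mu\I\preceq\K\preceq\kappa\mu\I$, put
\[
\A:=(\K/\mu)^{1/2},\qquad \tilde f_i(\w,\xi):=f_i(\A^{-1}\w,\xi).
\]
\begin{definition}\label{def}
A \emph{preconditioned method} is any measurable randomized procedure of the following form. It is given all the scalar parameters, including $\kappa$, but not $\K$. In each \emph{call} it chooses an agent $i$ and two points $\w,\w'$, and it receives $\nabla\tilde f_i(\w,\xi)$ and $\nabla\tilde f_i(\w',\xi)$ for a fresh sample $\xi$. It is also told $\ip{\mathbf p}{\K^s\mathbf q}$ for all $s\in\R$ and all past queries and responses $\mathbf p,\mathbf q$. Finally it returns one point for each agent, and $\A^{-1}$ maps these points to the outputs $\x_1,\dots,\x_n$.
\end{definition}
If $D_i^t(\x)=\frac12\ip{\x-\x_i^t}{\K(\x-\x_i^t)}$, then \eqref{up1} reads $\A\xc_i^t=\A\x_i^t-\mu^{-1}\A^{-1}\y_i^t$. The vector $\A^{-1}\y_i^t$ is a linear combination of responses, so D-SCAMPL is a preconditioned method. It remains one with adaptive steps, minibatches, restarts, clipping in the Euclidean norm, unlimited communication, or BFGS updates started from a multiple of $\K$. The definition excludes methods that discard the surrogate and take Euclidean gradient steps. Those have no dependence on $\kappa$.

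\subsection{Assumptions}
We use the setting of \cite{source} in the following form.
\begin{assumption}\label{a1}
Samples are independent. The gradient $\nabla f_i(\x,\xi)$ is unbiased with variance at most $\sigma_i^2$. Let $\sg^2:=\frac1n\sum_i\sigma_i^2>0$.
\end{assumption}
\begin{assumption}\label{a2}
$\EE\norm{\nabla f_i(\x,\xi)-\nabla f_i(\x',\xi)}^2\le L^2\norm{\x-\x'}^2$, and each $g_k$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{a3}
$F(0)-\inf F\le B$. Let $B_g:=\sum_i\norm{\nabla f_i(0)}^2$.
\end{assumption}
\begin{assumption}\label{a4}
The matrix $\W$ is symmetric and doubly stochastic, and $\lambda:=\norm{\W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}}<1$. Let
\[
\nu:=\frac1{1-\lambda^2},\qquad\chi:=\frac1{1+\min\{0,\lambda_{\min}(\W)\}}.
\]
\end{assumption}
\begin{assumption}\label{a5}
The function $f+h$ is $L_F$-Lipschitz. At infeasible points, all subgradients of $\max_k[g_k]_+$ have norm at least $\varrho>0$. The penalty satisfies $\gamma\ge2L_F/\varrho$.
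\end{assumption}
The subgradient bound follows from the strong Slater condition \cite[Lemma~1]{source}.
\begin{assumption}\label{a6}
Each $D_i^t$ is $\mu$-strongly convex and $\kappa\mu$-smooth. It may depend on all samples drawn up to time $t$.
\end{assumption}

\subsection{Approximate Optimality}
Random points $\{\x_i\}$ with average $\xb$ are \emph{$\epsilon$-KKT} if there are random points $\{\xh_i\}$ such that
\begin{align}
\Pi:=\frac1n\sum_{i=1}^n\EE\big[&\dist(0,\partial F(\xh_i))^2+L^2\norm{\xh_i-\x_i}^2\nonumber\\[-2mm]
&+L^2\norm{\x_i-\xb}^2\big]\le\epsilon.\label{kkt}
\end{align}
At a feasible point, each element of $\partial F$ is a KKT residual with complementary multipliers. At an infeasible point, $\dist(0,\partial F)\ge\gamma\varrho-L_F\ge L_F$. Hence the average probability that $\xh_i$ is infeasible is at most $\epsilon/L_F^2$.

This is the metric of \cite{source}, except that it is printed there with $f_i$ in place of $f$. That version cannot be met in general: take $f_1=-f_2$ linear and no constraints. The two versions agree on our hard instances, where all the $f_i$ are equal.

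\section{Analysis of Preconditioned Methods}\label{sec:lb}
We build a chain of $J$ hidden directions and show that learning each one takes $\Omega(N)$ calls. The parameters $J$ and $N\ge\kappa^2$ are chosen at the end.

\subsection{The Hard Instance}
Let $d=Jp$, and split $\w\in\R^d$ into blocks $\w_1,\dots,\w_J\in\R^p$. Block $j$ contains a hidden orthonormal pair $\bu_j,\bv_j$, and $U$ denotes the collection of these pairs. Let $\bP$ be the orthogonal projection onto the span of the $J$ vectors $\bu_j+\bv_j$, each placed in its own block. We take
\[
\K=\mu\big(\I+(\kappa-1)\bP\big),\qquad\A=\I+(\sqrt\kappa-1)\bP.
\]

Fix nondecreasing $C^\infty$ functions $\Psi$ and $\Upsilon$. The function $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The function $\Upsilon$ equals $0$ on $(-\infty,-2]$ and $4$ on $[2,\infty)$, and $\Upsilon(t)=t+2$ on $[-1,1]$. Following \cite{carmon}, define the link
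\[
\phi(t,t'):=4+\Psi(-t)\Upsilon(-t')-\Psi(t)\Upsilon(t')\in[0,8].
\]
A method could exploit a weak estimate of $\bu_j$ by moving far along it. To prevent this, we measure progress on a scale that grows with the query. For a constant $\omega_0\in(0,\frac18]$, let $\omega_{ij}:=\omega_0/(1+|i-j|)^2$ and
\[
s_j:=\Big(1+\sum_i\omega_{ij}^2\norm{\w_i}^2\Big)^{1/2},\qquad a_j:=\frac{\ip{\bu_j}{\w_j}}{s_j}.
\]
With $a_0:=1$ and $\psi_j:=\Psi(|a_j|)$, the mean function and the noise gates are
\begin{align*}
\Phi(\w)&:=\textstyle\sum_{j=1}^Js_j\,\phi(a_{j-1},a_j),\\
\theta_j(\w)&:=\psi_{j-1}\big(1-\Psi(S_j)\big),\qquad S_j:=\textstyle\sum_{i\ge j}\psi_i^2.
\end{align*}

\begin{lemma}\label{lem:mean}
For a suitable absolute constant $\omega_0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\min\Phi=0$, $\Phi(0)\le8J$, $\norm{\nabla\Phi}\le C\sqrt J$ and $\norm{\nabla^2\Phi}\le C$.
\item Block $j$ of $\nabla\Phi(\w)$ is $\Gamma_j\bu_j+\rho_j\w_j$, for scalar functions $\Gamma_j,\rho_j$ with $\norm{\rho_j\w_j}\le\frac14$.
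\item If $|a_J|<1$, then $\Gamma_j\le-1$ for some $j$.
\item If $|a_j|\le\frac12$ for all $j\ge k$, then $\Gamma_k=-\theta_k$, and $\Gamma_j=0$ for $j>k$.
\end{enumerate}
\end{lemma}

A sample $\xi$ consists of independent vectors $\bze_j\sim\mathcal N(0,\I_p/p)$ and an independent centered Gaussian field $X$ on $\R^d$. The field has covariance $d^{-1}e^{-\norm{\w-\w'}^2/2}$ and smooth paths. Define $Z(\w):=\sum_j\theta_j(\w)\ip{\bze_j}{\w_j}$ and the oblique projection
\[
(\M\w)_j:=\w_j-\ip{\bv_j}{\w_j}(\bu_j+\bv_j).
\]
Then $\norm{\M}=\sqrt2$ and $\M\bP=0$. The sample function is
\begin{equation}\label{sample}
\Phi(\w,\xi):=\Phi(\w)+\sqrt N\,Z(\M\w)+X(\w).
\end{equation}
Since $\M\A=\M$, the change of coordinates does not magnify the large noise term. On the other hand, $\M\w\approx\w$ for a method that has not found the $\bv_j$, so this noise is present wherever the hidden gradient is. The weak field $X$ conceals the error in that approximation.

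\begin{lemma}\label{lem:noise}
The following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The map $(\theta_j)_j:\R^d\to\R^J$ is $C$-regular. Moreover, $\norm{\nabla^l\theta_j(\w)}\le\poly(J)(1+\norm\w)^{-l}$ for $l=1,2$.
\item $\nabla Z=(\theta_j\bze_j)_j+\Y$, where $\Y$ is $(\poly(J)/\sqrt p)$-regular and block $j$ of $\Y(\w)$ lies in $\spn(\bu_j,\w_j)$.
\item The map $\nabla X$ is $2$-regular, and $\partial_\be X$ is $(2/\sqrt d)$-regular for every unit vector $\be$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:a}. They give the following properties in the original coordinates.

\begin{lemma}\label{lem:class}
Let $\varphi(\x,\xi):=\Phi(\A\x,\xi)$, with mean $\varphi(\x)=\Phi(\A\x)$, and let $p$ exceed a suitable polynomial in $J$. For an absolute constant $C_1\ge1$, the stochastic gradient of $\varphi$ has variance at most $C_1^2N$ and mean-square smoothness constant at most $C_1\sqrt N$, and $\norm{\nabla\varphi}\le C_1\sqrt{\kappa J}$. If $|a_J(\A\x)|<1$, then $\norm{\nabla\varphi(\x)}^2\ge\kappa/5$.
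\end{lemma}
\begin{IEEEproof}
Because $\M\A=\M$, the stochastic gradient is
\[
\A\nabla\Phi(\A\x)+\sqrt N\,\M^{\mathsf T}\nabla Z(\M\x)+\A\nabla X(\A\x).
\]
The first term is $C\kappa$-Lipschitz and bounded by $C\sqrt{\kappa J}$. The other two are centered, and are $C\sqrt N$-regular and $2\kappa$-regular respectively. As $\kappa\le\sqrt N$, the first three claims follow. For the last claim, take $j$ from Lemma~\ref{lem:mean}(c). The component of $\nabla\Phi$ along $(\bu_j+\bv_j)/\sqrt2$ has magnitude at least $1/\sqrt2-1/4>1/\sqrt5$, and $\A$ multiplies it by $\sqrt\kappa$.
\end{IEEEproof}

\subsection{Information in a Single Call}
Let $E_j\subseteq\R^p$ be the span of the $j$th blocks of all queries and responses so far, and let $E:=E_1\times\dots\times E_J$. We track the overlaps
\[
o_j:=\norm{\proj_{E_j}\bu_j}^2,\qquad o_j':=\norm{\proj_{E_j+\R\bu_j}\bv_j}^2.
\]
Consider a call whose points $\w,\w'$ have already been added to $E$. We may assume that $\ell:=\norm{\w-\w'}>0$, since a second point only adds information. For $\bb=(b,b')\in\R^2$ and any map $g$ on $\R^d$, write $g[\bb]:=b\,g(\w)+b'g(\w')$. Define the positive definite forms
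\begin{align*}
q_0(\bb)&:=b^2+b'^2+2bb'e^{-\ell^2/2},\\
q_j(\bb)&:=N\,(\theta_j\circ\M)[\bb]^2+q_0(\bb)/J,\qquad1\le j\le J.
\end{align*}
If $g$ is $\Lambda$-regular on $E$, then
\begin{equation}\label{two}
\norm{g[\bb]}^2\le12\Lambda^2q_0(\bb).
\end{equation}
Indeed, $\norm{g[\bb]}\le\Lambda|b+b'|+\Lambda|b-b'|\min\{1,\ell\}$, while
\[
q_0(\bb)=\tfrac{1+e^{-\ell^2/2}}2(b+b')^2+\tfrac{1-e^{-\ell^2/2}}2(b-b')^2
\]
and $1-e^{-\ell^2/2}\ge\min\{1,\ell^2\}/3$. The bound is uniform in $\ell$, so it also controls differences taken at very close points.

\begin{lemma}\label{lem:call}
Fix $U$ and the past, with $\dim E_j\le p/2-2$ for all $j$, and let $0<\varsigma<1$. Except with probability $\poly(N,J)/(p\varsigma)$, adding the two responses to $E$ increases each $o_j'$ by at most $4\varsigma$, and each $o_j$ by at most
\[
8\varsigma+8\sup_{\bb\ne0}\Gamma_j[\bb]^2/q_j(\bb).
\]
\end{lemma}
\begin{IEEEproof}
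Let $\G_j$ be block $j$ of $\nabla\Phi(\cdot,\xi)$, and let $\bar E_j:=E_j+\spn(\bu_j,\bv_j)$. For a unit vector $\be$ in block $j$ orthogonal to $\bar E_j$, we have $\M\be=\be$. Lemmas~\ref{lem:mean}(b) and~\ref{lem:noise}(b) give
\[
\ip{\G_j[\bb]}{\be}=\sqrt N(\theta_j\circ\M)[\bb]\ip{\bze_j}{\be}+(\partial_\be X)[\bb].
\]
Such an $\be$ is orthogonal to $\w-\w'$. By \eqref{cov} in Appendix~\ref{app:a}, the right side is centered Gaussian with variance $q_j(\bb)/p$, and these linear functions of $\bb$ are independent for orthonormal choices of $\be$.

Let $\bb^1,\bb^2$ be a $q_j$-orthonormal basis of $\R^2$. The Gram matrix of the components of $\G_j[\bb^1],\G_j[\bb^2]$ in $\bar E_j^\perp$ has mean at least $\I_2/2$, and its entries have variance at most $2/p$. By Chebyshev's inequality, except with probability $C/p$,
\begin{equation}\label{den}
\norm{\proj_{\bar E_j^\perp}\G_j[\bb]}^2\ge q_j(\bb)/4\quad\text{for all }\bb.
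\end{equation}

Next let $\mathbf n_j:=\G_j-\EE\G_j$. For any unit vector $\be$ in block $j$,
\begin{align*}
\ip{\mathbf n_j(\w)}{\be}={}&\sqrt N\theta_j(\M\w)\ip{\bze_j}{\M\be}\\
&+\sqrt N\ip{\Y(\M\w)}{\M\be}+\partial_\be X(\w).
\end{align*}
By Lemma~\ref{lem:noise}, this map is $(\poly(N,J)/\sqrt p)$-regular. Hence \eqref{two} gives $\EE\ip{\mathbf n_j[\bb]}{\be}^2\le\poly(N,J)q_j(\bb)/p$. The space $\bar E_j\cap E_j^\perp$ has dimension at most two. Applying Markov's inequality to $\bb^1$ and $\bb^2$ shows that, except with probability $\poly(N,J)/(p\varsigma)$,
\begin{equation}\label{num}
\norm{\proj_{\bar E_j\cap E_j^\perp}\mathbf n_j[\bb]}^2\le\varsigma\,q_j(\bb)\quad\text{for all }\bb.
\end{equation}
By a union bound, we may assume \eqref{den} and \eqref{num} for all $j$.

Let $E_j\subseteq H\subseteq\bar E_j$, and let $\be\in\bar E_j$ be a unit vector. Adding the responses to $H$ increases $\norm{\proj_H\be}^2$ by
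\[
\sup_{\bb\ne0}\frac{\ip{\proj_{H^\perp}\G_j[\bb]}{\be}^2}{\norm{\proj_{H^\perp}\G_j[\bb]}^2}
\le\sup_{\bb\ne0}\frac{4\norm{\proj_{\bar E_j\cap H^\perp}\G_j[\bb]}^2}{q_j(\bb)}.
\]
Modulo $E_j$, we have $\G_j[\bb]=\Gamma_j[\bb]\bu_j+\mathbf n_j[\bb]$. Now apply \eqref{num}, first with $(H,\be)=(E_j+\R\bu_j,\bv_j)$ and then with $(H,\be)=(E_j,\bu_j)$.
\end{IEEEproof}

Define the \emph{front} as the least $k\in\{1,\dots,J+1\}$ such that $o_j\le\omega_0^2/4$ for all $j\ge k$. Since $s_j\ge\omega_0\norm{\w_j}$,
\begin{equation}\label{front}
|a_j|\le\tfrac12\ \text{ on }E\qquad\text{for all }j\ge k.
\end{equation}

\begin{lemma}\label{lem:snr}
There is a $\delta>0$, with $\delta^2\le\omega_0^2/8$ and $1/\delta\le\poly(N,J)$, that has the following property. If $o_j'\le\delta^2$ for all $j$ and the front is $k\le J$, then $\Gamma_k[\bb]^2\le2q_k(\bb)/N$, and $\Gamma_j[\bb]=0$ for $j>k$.
\end{lemma}
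\begin{IEEEproof}
By \eqref{front} and Lemma~\ref{lem:mean}(d), on $E$ we have $\Gamma_k=-\theta_k$ and $\Gamma_j=0$ for $j>k$. Put $\Delta:=\theta_k-\theta_k\circ\M$.

Every $\x\in E$ satisfies $\norm{\M\x-\x}\le\sqrt2\,\delta\norm\x$. In particular, all points of the segment from $\x$ to $\M\x$ have norm at least $\norm\x/2$. Lemma~\ref{lem:noise}(a) then gives $|\Delta(\x)|\le\poly(J)\delta$. For a unit vector $\be\in E$, it also gives
\begin{align*}
|\partial_\be\Delta(\x)|&\le\norm{\nabla\theta_k(\x)-\nabla\theta_k(\M\x)}\\
&\quad+\norm{\nabla\theta_k(\M\x)}\,\norm{\be-\M\be}\le\poly(J)\delta.
\end{align*}
By \eqref{two}, a polynomially small $\delta$ therefore ensures that $\Delta[\bb]^2\le q_0(\bb)/(NJ)$. Consequently,
\[
\Gamma_k[\bb]^2\le2(\theta_k\circ\M)[\bb]^2+2\Delta[\bb]^2\le2q_k(\bb)/N.
\]
\end{IEEEproof}

\subsection{The Lower Bound}
\begin{lemma}\label{lem:prog}
Draw the pairs in $U$ independently and uniformly, and let $p$ be a sufficiently large polynomial in $N$ and $J$. Suppose that a preconditioned method makes $Q\le\omega_0^2NJ/128$ calls to \eqref{sample} and returns a point $\w^{\rm out}$. Then $|a_J(\w^{\rm out})|\le\frac12$ with probability at least $\frac12$.
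\end{lemma}
\begin{IEEEproof}
Fix the random seed of the method, and treat $\w^{\rm out}$ as a last query point. Whenever $E$ is updated, tell the method the projections of $\bu_j$ and $\bv_j$ onto $E_j$ for all $j$. These determine the inner products in Definition~\ref{def}.

\emph{Invariance.} Let $\mathcal R(E)$ be the group of block-diagonal orthogonal maps that fix $E$ pointwise. We claim that, given everything the method has been told, the law of $U$ is invariant under $\mathcal R(E)$. This holds initially. Adding a query point only shrinks the group. The announced projections are invariant functions of $U$, so conditioning on them preserves the claim.

It remains to consider a pair of responses. Given $U$, this pair is Gaussian. It is nondegenerate because $(\nabla X(\w),\nabla X(\w'))$ is nondegenerate, by \eqref{cov}. Its density is unchanged when one block-diagonal orthogonal map is applied to $U$, the queries and the responses. Bayes' rule thus multiplies the law of $U$ by a function that is invariant under the new group. This proves the claim.

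\emph{Queries.} A new query point adds at most one unit direction $\be\perp E_j$ to $E_j$, and this direction is determined by the past. Invariance gives $\EE\ip{\bu_j}{\be}^2\le1/(p-\dim E_j)\le2/p$, where we used $\dim E_j\le4Q+1\le p/2-2$. Conditioning on $\bu_j$ as well, the same argument bounds the expected increase of $o_j'$ by $2/p$.

Set $\varsigma:=\delta^2/(11NJ)$. Markov's inequality and a union bound show that, for $p$ polynomially large, the following event has probability at least $\frac12$: no query point increases any overlap by more than $\varsigma$, and the conclusion of Lemma~\ref{lem:call} holds at every call.

\emph{Counting.} On this event, $o_j'\le(6Q+1)\varsigma\le\delta^2$ throughout, so Lemma~\ref{lem:snr} applies. A call answered while the front is $k\le J$ increases $o_k$ by at most $10\varsigma+16/N$, and each later $o_j$ by at most $10\varsigma$. These amounts include its two query points.

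The front never decreases. Let $N_j$ be the number of calls answered while it equals $j$. At the moment it first exceeds $j$, we have $o_i\le(10Q+1)\varsigma\le\delta^2$ for all $i>j$. Therefore
\[
\omega_0^2/4<o_j\le\delta^2+16N_j/N,
\]
and so $N_j>\omega_0^2N/128$. If the front reached $J+1$, we would have $Q\ge\sum_jN_j>\omega_0^2NJ/128$, a contradiction. The result now follows from \eqref{front}.
\end{IEEEproof}

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $\kappa\ge1$, $\mu,L,B,\sg>0$ and
\begin{equation}\label{range}
0<\epsilon\le c\min\{\sg^2/\kappa,\ \kappa L^2B^2/\sg^2\}.
\end{equation}
There is a dimension $d\le\poly(\kappa\sg^2/\epsilon,\kappa LB/\epsilon)$ in which every preconditioned method that makes at most
\[
c\,\frac{\kappa^{3/2}LB\sg}{n\,\epsilon^{3/2}}
\]
calls per agent fails to be $\epsilon$-KKT on some instance and some $\K$. The instance satisfies Assumptions~\ref{a1}--\ref{a3} and has identical agents, no constraints and $h=0$. Its objective is $\sqrt{LB}$-Lipschitz and attains its minimum. The eigenvalues of $\K$ are $\mu$ and $\kappa\mu$.
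\end{theorem}
\begin{IEEEproof}
Put $\epsilon_1:=5\sqrt{\epsilon/\kappa}$ and
\[
N:=\frac{\sg^2}{C_1^2\epsilon_1^2},\qquad J:=\Big\lfloor\frac{LB}{8\epsilon_1\sg}\Big\rfloor.
\]
For small $c$, \eqref{range} gives $\sqrt N\ge C_1\kappa$ and $J\ge1$. Give every agent the sample function
\[
f_i(\x,\xi):=\frac{\epsilon_1\sg}{L}\,\varphi\Big(\frac{L\x}{\sg},\xi\Big).
\]
By Lemma~\ref{lem:class}, the variance is at most $\epsilon_1^2C_1^2N=\sg^2$, and the mean-square smoothness constant is at most $\epsilon_1C_1\sqrt NL/\sg=L$. The initial gap is at most $8J\epsilon_1\sg/L\le B$. Also,
\[
\norm{\nabla f}^2\le C_1^2\epsilon_1^2\kappa J\le C_1\kappa LB/(8\sqrt N)\le LB.
\]

Up to known scalings, $\tilde f_i$ is \eqref{sample}. Since $NJ\ge LB\sg/(16C_1^2\epsilon_1^3)$, the total number of calls is within the budget of Lemma~\ref{lem:prog} when $c$ is small. Apply that lemma to the output of a uniformly random agent. Together with Lemma~\ref{lem:class}, it gives
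\[
\tfrac1n\textstyle\sum_i\EE\norm{\nabla f(\x_i)}^2\ge\frac12\cdot\frac{\epsilon_1^2\kappa}5=\frac52\epsilon
\]
on average over $U$, and hence for some fixed $U$. However, $f$ is $L$-smooth, so \eqref{kkt} would bound the left side by $2\epsilon$.
\end{IEEEproof}

We note two consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{Diagonal surrogates:} Rotating $f$ and $\K$ together rotates the iterates of D-SCAMPL. The bound therefore holds for D-SCAMPL, under any tuning, with a diagonal surrogate that is the same for all agents and iterations.
\item \textbf{Adaptive methods:} The method knows the Euclidean norm of every vector in the span of its observations. Step-size rules and quasi-Newton corrections based on this information cannot remove the factor $\kappa^{3/2}$.
\end{itemize}

\section{Analysis of D-SCAMPL}\label{sec:ub}
We now return to the general problem \eqref{Prob}.
\begin{theorem}\label{thm:ub}
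Let Assumptions~\ref{a1}--\ref{a6} hold with $\mu\ge L\max\{1,\gamma\}$. For suitable absolute constants $c,C$, set
\[
\eta=c\min\Big\{\frac1\mu,\frac1{\chi\nu L},\frac{n\sqrt\epsilon}{\chi L\sg\sqrt\kappa}\Big\},\qquad b_0=\Big\lceil\frac{C\kappa\sg^2}{n\epsilon}\Big\rceil,
\]
$\alpha=\mu\eta$ and $\beta=128\chi^2L^2\eta^2/n$. Then the output of D-SCAMPL is $\epsilon$-KKT for some $T$ with
\begin{align}
T+b_0=O\Big(&\frac{\chi\kappa^{3/2}LB\sg}{n\epsilon^{3/2}}+\frac{\kappa(\mu+\chi\nu L)B}{\epsilon}\nonumber\\
&+\frac{\kappa(\sg^2+\nu B_g)}{n\epsilon}+n\nu\Big).\label{ub}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:b}. It follows the error decomposition of \cite{xin,source}, with two changes. First, we measure progress by $\ip{\nabla D_i^t(\xc_i^t)}{\xc_i^t-\x_i^t}$ instead of the squared step length. Passing to the squared KKT residual then costs $\kappa$ instead of $\kappa^2$. Second, we bound $\x^{t+1}-\x^t$ directly in each eigenspace of $\W$, without going through the consensus error. The separate role of negative eigenvalues in gradient tracking is known from \cite{koloskova}; see also \cite{alghunaim}. For smooth Euclidean problems, a network-independent leading term was obtained in \cite{xin}.

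If $\W\succeq0$, the leading term of \eqref{ub} matches Theorem~\ref{thm:lb} in all of $\kappa,L,B,\sg,n$ and $\epsilon$. Replacing $\W$ by $(\I+\W)/2$ ensures this on any connected graph. For a single agent with no constraints, $h=0$ and $\mu=L$, we have $B_g\le2LB$, and the two bounds match throughout the range \eqref{range}.

\section{Conclusion}\label{sec:con}
In high dimension and at high accuracy, surrogates with condition number $\kappa$ multiply the worst-case SFO complexity of D-SCAMPL by $\Theta(\kappa^{3/2})$ when $\W\succeq0$. No preconditioned method does better. We have not treated methods that evaluate one sample at more than two points. Nor have we shown that the factor $\chi$ or the lower-order terms in \eqref{ub} are necessary.

\appendices
\section{Proofs of Lemmas~\ref{lem:mean} and~\ref{lem:noise}}\label{app:a}
The weights satisfy $\sum_i\omega_{ij}\le3\omega_0$, $\omega_{i,j\pm1}\le4\omega_{ij}$ and $\omega_{ij}\ge\omega_0/J^2$. Hence
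\begin{equation}\label{scale}
s_{j\pm1}\le4s_j,\qquad s_j\ge\max\{1,\omega_0\norm\w/J^2\}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mean}]
Both partial derivatives of $\phi(t,t')$ are nonpositive. The first vanishes unless $\frac12<|t|<1$. The second vanishes for $|t'|\ge2$ and equals $-\Psi(|t|)$ for $|t'|\le1$.

Regard $\Phi$ as a function of the numbers $\ip{\bu_j}{\w_j}$ and $s_j$. Its partial derivative in $\ip{\bu_j}{\w_j}$ is
\[
\Gamma_j=\partial_2\phi(a_{j-1},a_j)+\frac{s_{j+1}}{s_j}\partial_1\phi(a_j,a_{j+1}),
\]
where the last term is absent for $j=J$. Its partial derivative in $s_j$ is $\phi(a_{j-1},a_j)-a_j\Gamma_j$. Since $\Gamma_j=0$ for $|a_j|\ge2$, both are bounded by a constant that does not depend on $\omega_0$.

Block $j$ of $\nabla s_i$ is $\omega_{ij}^2\w_j/s_i$, which has norm at most $\omega_{ij}$. Thus $\norm{\rho_j\w_j}\le C\omega_0$, and we fix $\omega_0$ so that (b) holds. This also gives $\norm{\nabla\Phi}\le C\sqrt J$. For (c), take the first $j$ with $|a_j|<1$. Then $\Gamma_j\le-\Psi(|a_{j-1}|)=-1$. In (d), every $j\ge k$ has $S_j=0$ and $\Gamma_j=-\psi_{j-1}=-\theta_j$, which vanishes for $j>k$.

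Clearly $\Phi\ge0$ and $\Phi(0)\le8J$. If $\w_j=t\bu_j$ for all $j$, then $a_j\ge t/\sqrt{1+9\omega_0^2t^2}\ge2$ for large $t$. At such a point $\Phi=0$.

It remains to bound the Hessian. Fix a unit vector $\be$, and let $\tau_j^2:=\sum_i\omega_{ij}^2\norm{\be_i}^2$. Then $\sum_j\tau_j^2\le1$ and $\tau_{j\pm1}\le4\tau_j$. The number $s_j$ is the length of the vector $(1,(\omega_{ij}\w_i)_i)$, which moves along a line at speed $\tau_j$ as $\w$ moves along $\be$. The number $\omega_0a_j$ is a component of the normalization of this vector. Therefore, for $l=1,2$,
\begin{equation}\label{der}
|\partial_\be^ls_j|\le s_j(\tau_j/s_j)^l,\qquad|\partial_\be^la_j|\le C(\tau_j/s_j)^l.
\end{equation}
The chain rule and \eqref{scale} give $|\partial_\be^2(s_j\phi(a_{j-1},a_j))|\le C\tau_j^2/s_j$. Summing over $j$ completes (a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:noise}]
(a) If $S_j\ge1$, then $\theta_j$ and $\nabla\theta_j$ vanish. The remaining indices form a final segment of $\{1,\dots,J\}$, over which $\sum_j\psi_{j-1}^2\le2$. So $\sum_j\theta_j^2\le2$. By \eqref{der}, $\sum_i(\partial_\be\psi_i)^2\le C$. On the final segment, the Cauchy--Schwarz inequality gives $|\partial_\be S_j|\le C$, and hence $|\partial_\be\theta_j|\le|\partial_\be\psi_{j-1}|+C\psi_{j-1}$. Thus $\sum_j(\partial_\be\theta_j)^2\le C$. The decay bounds follow from the chain rule and \eqref{der}, because \eqref{scale} gives $\tau_j/s_j\le CJ^2/(1+\norm\w)$.

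(b) We have $\Y(\w)=\sum_j\mathbf T_j(\w)\bze_j$, where $\mathbf T_j(\w):=\nabla\theta_j(\w)\w_j^{\mathsf T}$. The derivative of $\mathbf T_j$ along $\be$ is $(\nabla^2\theta_j\,\be)\w_j^{\mathsf T}+\nabla\theta_j\,\be_j^{\mathsf T}$. By (a), $\mathbf T_j$ is $\poly(J)$-regular in the Frobenius norm. For any fixed matrices, $\EE\norm{\sum_j\mathbf T_j\bze_j}^2=\sum_j\norm{\mathbf T_j}_F^2/p$, which proves the regularity of $\Y$. The span property holds because each $\theta_i$ depends on $\w_j$ only through $\ip{\bu_j}{\w_j}$ and $\norm{\w_j}^2$.

(c) Put $\mathbf r=\w-\w'$. Differentiating the covariance gives
\begin{equation}\label{cov}
\EE\,\nabla X(\w)\nabla X(\w')^{\mathsf T}=d^{-1}e^{-\norm{\mathbf r}^2/2}(\I-\mathbf r\mathbf r^{\mathsf T}).
\end{equation}
Thus $\EE(\partial_\be X)^2=1/d$ and $\EE(\partial_\be X(\w)-\partial_\be X(\w'))^2\le3\norm{\mathbf r}^2/d$. Summing over a basis gives the claim for $\nabla X$. For $\mathbf r\ne0$, the matrix in \eqref{cov} has norm less than $1/d$. This gives the nondegeneracy used in Lemma~\ref{lem:prog}.
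\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:b}
Take $c\le1/100$, so that $\alpha,\beta<1/4$. Vectors without an agent index are stacked over the agents. A bar denotes the network average, and a subscript $\perp$ denotes the deviation from it. For a stacked sequence, let $\tn{\mathbf a}^2:=\frac1{nT}\sum_{t=1}^T\EE\norm{\mathbf a^t}^2$. All second moments below are finite, because the subgradients of $r$ grow at most linearly.

Put $\bd_i^t:=\xc_i^t-\x_i^t$ and $\bpi_i^t:=\nabla D_i^t(\xc_i^t)$, and define
\begin{align*}
\cP&:=\tfrac{\mu}{nT}\textstyle\sum_{t,i}\EE\ip{\bpi_i^t}{\bd_i^t},\\
\cE&:=\tfrac1{nT}\textstyle\sum_{t,i}\EE\norm{\y_i^t-\nabla f(\xb^t)}^2.
\end{align*}
Strong convexity and cocoercivity give $\ip{\bpi_i^t}{\bd_i^t}\ge\mu\norm{\bd_i^t}^2$ and $\ip{\bpi_i^t}{\bd_i^t}\ge\norm{\bpi_i^t}^2/(\kappa\mu)$. Hence
\begin{equation}\label{coco}
\tn{\alpha\bd}^2\le\eta^2\cP,\qquad\tn{\bpi}^2\le\kappa\cP.
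\end{equation}
We also use the optimality condition for \eqref{up1} and the linearization error:
\begin{gather}
-\y_i^t-\bpi_i^t\in\partial r(\xc_i^t;\x_i^t),\label{opt}\\
0\le r(\x')-r(\x';\x)\le\tfrac{\gamma L}2\norm{\x'-\x}^2.\label{lin}
\end{gather}

\emph{Step 1: Descent.} By \eqref{lin}, convexity and \eqref{opt},
\[
r(\x_i^t+\alpha\bd_i^t)\le r(\x_i^t)-\alpha\ip{\y_i^t+\bpi_i^t}{\bd_i^t}+\tfrac{\gamma L\alpha^2}2\norm{\bd_i^t}^2.
\]
Let $V^t:=f(\xb^t)+\frac1n\sum_ir(\x_i^t)\ge\inf F$. Mixing preserves the average and does not increase $\sum_ir(\x_i)$. Using the smoothness of $f$, we obtain
\begin{align*}
V^{t+1}-V^t\le\frac\alpha n\sum_i\Big[&\ip{\nabla f(\xb^t)-\y_i^t}{\bd_i^t}-\ip{\bpi_i^t}{\bd_i^t}\\[-2mm]
&+\tfrac{(1+\gamma)L\alpha}2\norm{\bd_i^t}^2\Big].
\end{align*}
The first inner product is at most $\norm{\nabla f(\xb^t)-\y_i^t}^2/\mu+\mu\norm{\bd_i^t}^2/4$. Also $(1+\gamma)L\alpha/2\le\mu/4$. Summing over $t$ gives
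\begin{equation}\label{desc}
\cP\le2B/(\eta T)+2\cE.
\end{equation}

\emph{Step 2: Consensus and movement.} By \eqref{up2}, $\norm{\x_\perp^{t+1}}\le\lambda(\norm{\x_\perp^t}+\alpha\norm{\bd^t})$. Since $\x^1_\perp=0$ and $1/(1-\lambda)\le2\nu$, Young's convolution inequality gives
\begin{equation}\label{cons}
\tn{\x_\perp}\le2\nu\eta\sqrt{\cP}.
\end{equation}
Let $\bm^t:=\x^{t+1}-\x^t$, and let $\W$ act on the agent index. Unrolling \eqref{up2} gives
\[
\bm^t=\alpha\W\bd^t+\alpha\textstyle\sum_{l=1}^{t-1}\W^l(\W-\I)\bd^{t-l}.
\]
In an eigenspace with eigenvalue $\lambda'$, this is a convolution of $\alpha\bd$ with a scalar sequence. That sequence has $\ell_1$ norm at most $2$ if $\lambda'\ge0$, and equal to $2|\lambda'|/(1-|\lambda'|)$ if $\lambda'<0$. Hence $\tn{\bm}\le2\chi\eta\sqrt{\cP}$.

\emph{Step 3: Estimation and tracking.} Let $\be_i^t:=\z_i^t-\nabla f_i(\x_i^t)$. By \eqref{up3}, $\be_i^{t+1}=(1-\beta)\be_i^t+\bup_i^t$. Given the past, the vectors $\bup_i^t$ are centered and independent across agents, with second moments at most $2\beta^2\sigma_i^2+2L^2\norm{\bm_i^t}^2$. Thus
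\[
\tn{\bup}^2\le\Sigma^2:=2\beta^2\sg^2+8\chi^2L^2\eta^2\cP.
\]
Summing the recursions for the second moments gives
\[
\frac1T\sum_t\EE\norm{\bar\be^t}^2\le\frac{\sg^2}{nb_0}+\frac{\Sigma^2}{n\beta},\qquad\tn{\be}^2\le\sg^2+\frac{\Sigma^2}\beta.
\]
The increment $\z^{t+1}-\z^t$ is the change in the exact local gradients plus $\bup^t-\beta\be^t$. Its $\tn{\cdot}$ norm is therefore at most $L\tn{\bm}+\tn{\bup}+\beta\tn{\be}\le4\Sigma$. Put $Y_1:=B_g/n+\sg^2/b_0\ge\frac1n\EE\norm{\y^1}^2$. Unrolling \eqref{up4} gives
\[
\tn{\y_\perp}\le\sqrt{\nu Y_1/T}+8\nu\Sigma.
\]
Since $\bar\y^t=\bar\z^t$, these bounds and \eqref{cons} imply
\[
\cE\le\frac{2\nu Y_1}T+\frac{2\sg^2}{nb_0}+\Big(128\nu^2+\frac2{n\beta}\Big)\Sigma^2+8\nu^2L^2\eta^2\cP.
\]
Our parameters satisfy $n\beta\nu^2\le1/64$. The $\Sigma^2$ term is thus at most $4\Sigma^2/(n\beta)=8\beta\sg^2/n+\cP/4$. The last term is at most $\cP/12$. Hence $\cE\le\cP/3+R$, where
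\[
R:=\frac{2\nu Y_1}T+\frac{2\sg^2}{nb_0}+\frac{8\beta\sg^2}n.
\]
Combining this with \eqref{desc} gives
\begin{equation}\label{both}
\max\{\cP,\cE\}\le6B/(\eta T)+6R.
\end{equation}

\emph{Step 4: The KKT residual.} We use a proximal form of the near-stationarity argument of \cite{dl}. Omitting the indices $i,t$, let
\[
\xh:=\arg\min_{\x'}~r(\x')+\ip{\y+\bpi}{\x'}+\tfrac\mu2\norm{\x'-\xc}^2.
\]
By \eqref{opt}, $\xc$ minimizes $r(\cdot\,;\x)+\ip{\y+\bpi}{\cdot}$. Comparing the values at $\xh$ and $\xc$ and using \eqref{lin} gives $\mu\norm{\xh-\xc}^2\le\gamma L\norm\bd^2$. Hence
\[
\mu\norm{\xh-\xc}\le\mu\norm\bd\le\norm\bpi,\qquad L\norm{\xh-\x}\le2\norm\bpi.
\]
Moreover, $\nabla f(\xh)-\y-\bpi-\mu(\xh-\xc)\in\partial F(\xh)$, so
\[
\dist(0,\partial F(\xh))\le\norm{\nabla f(\xb)-\y}+L\norm{\x-\xb}+4\norm\bpi.
\]
We square and average these bounds. By \eqref{coco}, \eqref{cons} and \eqref{both},
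\[
\Pi\le C(\cE+\kappa\cP)\le C\kappa\Big(\frac B{\eta T}+\frac{\nu Y_1}T+\frac{\sg^2}{nb_0}+\frac{\beta\sg^2}n\Big).
\]
The choices of $b_0$ and $\eta$ make the last two terms contribute at most $\epsilon/2$. Taking $T=\lceil2C\kappa(B/\eta+\nu Y_1)/\epsilon\rceil$ does the same for the first two. Finally, $\kappa\nu\sg^2/(b_0\epsilon)\le n\nu$, which yields \eqref{ub}.\hfill$\blacksquare$

\end{document}
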